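\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GEP}{\mathrm{GEP}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tg}{\tilde{g}}
\begin{document}
\title{A Short Error Analysis for Synchronous and Asynchronous Two-User Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-user random access in which each message is sent with one of finitely many random codes, and the receiver is not told which. Codewords are drawn independently, and the channel and the frame offset are known. Mirhosseini and Luo bounded the generalized error performance of a sub-decoder for this system using a family of threshold tests. We give a short proof that uses one test: take the most likely candidate in the operation region, and keep it only if it outweighs the hypotheses outside that region under which it would be an error. One pointwise inequality and one conditional expectation then give a bound for both synchronous and asynchronous transmission. We also show by example that the bound of Mirhosseini and Luo is false as printed. Ties must be counted, and a truncation must be applied to a sum instead of being divided among its terms. With these two corrections their bound follows from ours, with its factors of $2$ reduced to $1$.
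\end{abstract}

\section{Introduction}
In random access, each transmitter picks its rate and input distribution on its own. Some combinations of choices cannot be decoded, and the receiver should recognize them and report a collision. A coding theory for this situation was introduced in \cite{LE12} and developed at finite codeword length in \cite{WL10}, \cite{Luo15}, \cite{THL18}. Its figure of merit is a weighted sum of error probabilities, the \emph{generalized error performance} (GEP). Mirhosseini and Luo \cite{ML25} recently gave bounds on the GEP of random-coding union (RCU) type for two users. Their main result, \cite[Theorem~4]{ML25}, is an achievability bound for a sub-decoder that recovers a given subset of the messages in an asynchronous frame. It contains their two synchronous bounds as special cases.

The proof in \cite{ML25} follows the scheme of the closest earlier result, \cite[Theorem~4]{THL18}. The decoder has thresholds indexed by a subset of messages and by a pair of coding vectors, one inside the operation region and one outside. For each subset, incorrect decoding, collision and miss-detection are treated as separate events. The last two are paired by swapping indices and changing measure. The thresholds are then optimized, and Markov's inequality is applied. We know of no other proof.

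This paper dispenses with those steps. For a fixed codebook and channel output, we add up the weight of all hypotheses under which the decision is wrong, and charge it to the hypotheses in the operation region. Averaging this one inequality gives the bound. The complete argument is Appendix~\ref{app:main}, and it quotes no coding theorem.

We do not prove \cite[Theorem~4]{ML25} verbatim, because it is false in that form (Proposition~\ref{prop:printed}). Its incorrect-decoding terms omit ties, and they rest on an invalid identity for a truncated sum. We prove the bound with ties counted and with the sum as it stands in \cite{ML25} just before that identity is used. We add no restriction on the channel, the rates, the weights or the regions, and we halve the collision and miss-detection terms.

The ingredients are known. Our decoder adapts the joint detection and decoding rule of Merhav \cite{Mer13} and of Weinberger and Merhav \cite[Eq.~(13)]{WM15}, with their first coefficient set to zero, to a receiver with a margin. The averaging step is that of the RCU bound of Polyanskiy, Poor and Verd\'u \cite{PPV10}, which Shkel, Tan and Draper \cite[Theorem~6]{STD14} extended to weighted message classes. Our collision terms have the form of the dependence testing bound of \cite{PPV10}. Sorting competitors by the messages they share with the transmitted ones is standard for multiple access \cite{Gal85}, and the role of ties is studied in \cite{HKE18}. Our contribution is the pointwise inequality (\ref{eq:point}), which lets a single average handle all three kinds of error.

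\section{Frame Synchronous Transmission}\label{sec:sync}
Let $U=\{1,2\}$ index the messages sent in a slot of $N$ symbols. Message $k\in U$ is sent with a code $g_k$ from a finite set. This code has an integer number $2^{Nr_{g_k}}$ of messages, and the symbols of each codeword $X_k(w_k,g_k)$ are drawn from its input distribution. Codewords with different triples $(k,g_k,w_k)$ are independent. The receiver knows the codebooks, but not the coding vector $g=(g_k)_{k\in U}$.

A subscript $A\subseteq U$ restricts a vector to the indices in $A$. Let $W(y|x_U)$ be the density of the whole channel output given the transmitted codewords. For a discrete output it is a mass function, and integrals over $y$ are sums. Put
\begin{equation*}
M_A(g)=2^{N\sum_{k\in A}r_{g_k}},\qquad
P_g(y|x_A)=\E\big[W(y|x_A,X_{U\setminus A})\big],
\end{equation*}
where the codewords $X_{U\setminus A}$ are drawn according to $g$.

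\subsection{Sub-Decoders}
Fix a nonempty $D\subseteq U$. The coding vectors are partitioned into an operation region $\cR_D$, a margin $\widehat{\cR}_D$ and a collision region $\cR_{Dc}$. A sub-decoder for $D$ outputs an estimate of $(w_D,g_D)$ or reports a collision. The acceptable outputs are
\begin{itemize}
\item the true $(w_D,g_D)$, if $g\in\cR_D$;
\item the true $(w_D,g_D)$ or a collision, if $g\in\widehat{\cR}_D$;
\item a collision, if $g\in\cR_{Dc}$.
\end{itemize}
Any other output is an error. Let $P_{eD}(g)$ be the error probability under $g$, averaged over the codebooks and over uniform messages. For our decoder it will be the same for every message vector. Given weights $P(g)$ that sum to one, set
\begin{equation*}
\GEP_D=\sum_g P(g)P_{eD}(g).
\end{equation*}
We take all weights to be positive, since vectors of weight zero contribute nothing to $\GEP_D$ or to our bounds and can be deleted. The weighted likelihood is
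\begin{equation*}
\ell_g(x_D,y)=P(g)P_g(y|x_D)/M_D(g).
\end{equation*}

For $g\in\cR_D$, let $\E_g$ denote expectation when $X_D$ is drawn according to $g$ and $Y$ has density $P_g(\cdot|X_D)$. For $S\subseteq D$ and a coding vector $\tg$ with $\tg_S=g_S$, define two functions of $(X_D,Y)$:
\begin{align}
a_S(\tg,g)&=M_{D\setminus S}(\tg)\,
\mathbb{P}\big[\ell_{\tg}(X_S,\tilde X_{D\setminus S},Y)\ge\ell_g(X_D,Y)\,\big|\,X_D,Y\big],\label{eq:a}\\
b_S(\tg,g)&=\frac{P(\tg)}{P(g)}\,M_{D\setminus S}(g)\,\frac{P_{\tg}(Y|X_S)}{P_g(Y|X_D)}.\label{eq:b}
\end{align}
Here $\tilde X_{D\setminus S}$ is drawn according to $\tg$, independently of $(X_D,Y)$. Among the pairs $(S,\tg)$ with $\tg_S=g_S$, let
\begin{align*}
I(g)&=\{(S,\tg): S\subsetneq D,\ \tg\in\cR_D\},\\
J(g)&=\{(S,\tg): S\subsetneq D,\ \tg\notin\cR_D\}\cup\{(D,\tg):\tg\in\cR_{Dc}\}.
\end{align*}
These are the ranges of summation in \cite{ML25}. Finally, put
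\begin{equation*}
Z_g=\sum_{(S,\tg)\in I(g)}a_S(\tg,g)+\sum_{(S,\tg)\in J(g)}b_S(\tg,g).
\end{equation*}

\begin{theorem}\label{thm:sync}
In the synchronous system, for every $D$ and every choice of regions and weights, there is a sub-decoder with
\begin{equation}\label{eq:main}
\GEP_D\le\sum_{g\in\cR_D}P(g)\,\E_g\big[\min\{1,Z_g\}\big].
\end{equation}
\end{theorem}
\begin{proof}
This is the case $L=1$, $T_2=0$ of Theorem~\ref{thm:async} below.
\end{proof}

\subsection{Final Output of the Receiver}
Suppose the receiver wants only the message with index $k_0\in U$. Its GEP is defined as above for $\{k_0\}$, with regions $\cR$, $\widehat{\cR}$ and $\cR_c$. Partition $\cR$ into sets $\cR_D$, one for each $D\ni k_0$, and run the corresponding sub-decoders with $\widehat{\cR}_D=(\cR\cup\widehat{\cR})\setminus\cR_D$ and $\cR_{Dc}=\cR_c$. The receiver outputs an estimate of $(w_{k_0},g_{k_0})$ if at least one sub-decoder supplies it and none supplies a different one. Otherwise it reports a collision. The next bound is known \cite[Theorem~5]{THL18}, and it implies \cite[Theorem~3]{ML25}.

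\begin{theorem}\label{thm:receiver}
For every such partition, $\GEP\le\sum_{D\ni k_0}\GEP_D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:receiver}.
\end{proof}

\section{Frame Asynchronous Transmission}
\subsection{Model and Notation}
Each user now sends $L$ consecutive codewords, and user~2 starts $T_2$ symbols after user~1. As in \cite{ML25}, the users are registered, and the receiver knows $T_2$ and the channel. The messages are indexed by $U=\{1,2\}\times\{1,\dots,L\}$, and each has its own choice of code. Codebooks are drawn independently for each index in $U$; the proof in \cite{ML25} also uses this independence. Idling is a code with one message and a fixed codeword.

Given $x_U$, concatenate the codewords of each user, and pad them with $T_2$ idle symbols, at the end for user~1 and at the start for user~2. Then $W(y|x_U)$ is the density of the $NL+T_2$ outputs of the memoryless channel. With this $U$ and $W$, all definitions of Section~\ref{sec:sync} apply unchanged, and so does Theorem~\ref{thm:receiver}.

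\subsection{Bound on the GEP}
For $(S,\tg)\in J(g)$, the collision and miss-detection term of \cite[Eqs.~(25), (26)]{ML25} is
\begin{equation*}
B_{mcS}(\tg,g)=\min\left\{P(g),\;P(\tg)M_{D\setminus S}(g)\,
\E_g\!\left[\frac{P_{\tg}(Y|X_S)}{P_g(Y|X_D)}\right]\right\}
=P(g)\min\{1,\E_g[b_S(\tg,g)]\}.
\end{equation*}

\begin{theorem}\label{thm:async}
In the asynchronous system, for every $L$, $T_2$, nonempty $D\subseteq U$ and choice of regions and weights, there is a sub-decoder that satisfies (\ref{eq:main}). In particular,
\begin{equation}\label{eq:split}
\GEP_D\le\sum_{g\in\cR_D}\Bigg(\sum_{S\subsetneq D}P(g)\,
\E_g\Big[\min\Big\{1,\sum_{\tg\in\cR_D,\ \tg_S=g_S}a_S(\tg,g)\Big\}\Big]
+\sum_{(S,\tg)\in J(g)}B_{mcS}(\tg,g)\Bigg).
\end{equation}
Its error probabilities do not depend on the transmitted messages.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\textit{Remark 1.} Inequality (\ref{eq:split}) is the corrected form of \cite[Theorem~4]{ML25}, with coefficient $1$ in place of $2$ on each $B_{mcS}$. For $L=1$ and $T_2=0$, decoding both users or only user~1 gives the corresponding forms of \cite[Theorems~1 and~2]{ML25}.

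\section{Discussion on the Printed Bound}
Let $a_S^{>}$ be (\ref{eq:a}) with $\ge$ replaced by $>$, and let $K_S(g)$ be the number of $\tg\in\cR_D$ with $\tg_S=g_S$. In our notation, \cite[Theorem~4]{ML25} reads
\begin{equation}\label{eq:printed}
\GEP_D\le\sum_{g\in\cR_D}\Bigg(\sum_{(S,\tg)\in I(g)}P(g)\,
\E_g\Big[\min\Big\{\frac{1}{K_S(g)},\,a_S^{>}(\tg,g)\Big\}\Big]
+2\sum_{(S,\tg)\in J(g)}B_{mcS}(\tg,g)\Bigg).
\end{equation}
The cap $1/K_S(g)$ comes from a step in \cite[Appendix~C]{ML25} that equates $\min\{1,\sum_{j=1}^K u_j\}$ with $\sum_{j=1}^K\min\{1/K,u_j\}$. For $u=(1,0,\dots,0)$ these are $1$ and $1/K$. The next result shows that the statement fails along with this step, and gives a range in which it remains true.

\begin{proposition}\label{prop:printed}
\begin{enumerate}
\item[(a)] There are systems, with positive weights and three nonempty regions, in which every sub-decoder violates (\ref{eq:printed}). This remains so if the cap is raised to $1$ while $a_S^{>}$ is kept. It also remains so if $a_S^{>}$ is replaced by $a_S$ and the cap is any fixed $c\in(0,1)$.
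\item[(b)] Suppose $W>0$ everywhere. Then $B_{mcS}(\tg,g)=\min\{P(g),P(\tg)M_{D\setminus S}(g)\}$. If, in addition, each $g\in\cR_D$ has some $\tg\notin\cR_D$ with $2P(\tg)M_D(g)\ge P(g)$, then (\ref{eq:main}) implies (\ref{eq:printed}) verbatim.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:printed}.
\end{proof}

\textit{Remark 2.} By part (b), the terms $B_{mcS}$ do not depend on the channel when it is positive, and with fixed weights they do not decay with $N$. The bound (\ref{eq:main}) avoids this loss by truncating inside the expectation. For example, take the synchronous system with finite alphabets, $W>0$, and fixed rates and weights. Suppose that, in single-letter terms,
\begin{equation*}
\sum_{k\in D\setminus S}r_{g_k}<\E_g\Big[\log_2\frac{P_g(Y|X_D)}{P_{\tg}(Y|X_S)}\Big]
\quad\text{for all }g\in\cR_D\text{ and }(S,\tg)\in I(g)\cup J(g).
\end{equation*}
Each $b_S$ then tends to $0$ in probability by the law of large numbers, and $a_S\le b_S$ by Markov's inequality. So the right side of (\ref{eq:main}) tends to $0$ as $N\to\infty$.

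\section{Conclusion}
We proved a corrected and strengthened form of the sub-decoder bound of \cite{ML25}, using one test in place of a family of thresholds. The proof needs only a known channel and independent codewords. The frame offset enters solely through $W$, which is why one argument covers both synchronous and asynchronous transmission.

\appendices
\section{Proof of Theorem~\ref{thm:async}}\label{app:main}
\begin{proof}
If $\cR_D$ is empty, always report a collision. Assume from now on that it is not.

\subsection*{The decoder}
Fix the codebooks for the indices in $D$, and an output $y$. A \emph{hypothesis} is a pair $h=(w_D,g)$. Its \emph{label} is $(w_D,g_D)$, and its \emph{weight} is $\ell(h)=\ell_g(X_D(w_D,g_D),y)$. Let $\cH$ be the set of hypotheses with $g\in\cR_D$.

Call $h'$ a \emph{rival} of $h$ if outputting the label of $h$ is an error when $h'$ is true. This means that the labels differ, or that the coding vector of $h'$ lies in $\cR_{Dc}$. For $h\in\cH$, define
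\begin{align*}
A(h)&=\text{the number of rivals $h'\in\cH$ of $h$ with }\ell(h')\ge\ell(h),\\
F(h)&=\text{the total weight of the rivals of $h$ outside }\cH.
\end{align*}
Note that $F(h)$ depends only on the label of $h$.

The decoder picks $h^*\in\cH$ of maximum weight, breaking ties uniformly at random. It outputs the label of $h^*$ if $\ell(h^*)>F(h^*)$, and reports a collision otherwise. Permuting the messages within a codebook changes neither this rule nor the law of the codebooks, so the error probabilities do not depend on the messages sent.

\subsection*{A pointwise inequality}
Let $C(y)$ be the total weight of the hypotheses under which the decision is an error. We claim that
\begin{equation}\label{eq:point}
C(y)\le\sum_{h\in\cH}t(h),\qquad\text{where}\quad
t(h)=\min\{\ell(h),\ \ell(h)A(h)+F(h)\}.
\end{equation}
If the label of $h\in\cH$ differs from that of $h^*$, then $h^*$ is counted in $A(h)$, so $t(h)=\ell(h)$. There are now two cases.
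\begin{itemize}
\item \emph{The decoder outputs a label.} Then $C(y)$ is the total weight of those $h$, plus $F(h^*)$. Since $F(h^*)<\ell(h^*)$, we have $F(h^*)\le t(h^*)$.
\item \emph{The decoder reports a collision.} Then $C(y)=\sum_{h\in\cH}\ell(h)$. Every $h\in\cH$ with the label of $h^*$ has $F(h)=F(h^*)\ge\ell(h^*)\ge\ell(h)$, so $t(h)=\ell(h)$ for these $h$ as well.
\end{itemize}
In both cases (\ref{eq:point}) follows.

\subsection*{Averaging}
Draw $g$ with probability $P(g)$ and the messages uniformly. The codewords outside $D$ are independent of the codebooks in $D$. Hence, given those codebooks, $\ell(h)$ is the joint density of the true hypothesis and the output. Therefore
\begin{equation}\label{eq:gep}
\GEP_D=\E\int C(y)\,dy\le\sum_{h\in\cH}\E\int t(h)\,dy.
\end{equation}

Fix $h=(w_D,g)\in\cH$ and $y$, and condition on the codewords $X_D$ of $h$. This determines $\ell(h)$. We may assume $\ell(h)>0$, since otherwise $t(h)=0$. Sort the rivals $h'=(\tilde w_D,\tg)$ of $h$ by $\tg$ and by
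\begin{equation*}
S=\{k\in D:(\tilde w_k,\tg_k)=(w_k,g_k)\}.
\end{equation*}
The pair $(S,\tg)$ lies in $I(g)$ if $h'\in\cH$, and in $J(g)$ otherwise. At most $M_{D\setminus S}(\tg)$ rivals share a given pair. Each of them has the codewords $X_S$ on $S$, while its codewords on $D\setminus S$ are drawn according to $\tg$, independently of $X_D$. Thus, with $a_S$ and $b_S$ evaluated at $(X_D,y)$,
\begin{align*}
\E[A(h)\mid X_D]&\le\sum_{(S,\tg)\in I(g)}a_S(\tg,g),\\
\E[F(h)\mid X_D]&\le\sum_{(S,\tg)\in J(g)}M_{D\setminus S}(\tg)\,\frac{P(\tg)P_{\tg}(y|X_S)}{M_D(\tg)}
=\ell(h)\sum_{(S,\tg)\in J(g)}b_S(\tg,g).
\end{align*}
The equality uses $M_S(\tg)=M_S(g)$. The mean of a minimum is at most the minimum of the means, so $\E[t(h)\mid X_D]\le\ell(h)\min\{1,Z_g\}$. Integrating over $y$ and averaging over $X_D$ gives
\begin{equation*}
\E\int t(h)\,dy\le\frac{P(g)}{M_D(g)}\,\E_g\big[\min\{1,Z_g\}\big].
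\end{equation*}
There are $M_D(g)$ hypotheses with coding vector $g$, so (\ref{eq:gep}) yields (\ref{eq:main}).

To get (\ref{eq:split}), split $Z_g$ using $\min\{1,u+v\}\le\min\{1,u\}+\min\{1,v\}$ for $u,v\ge0$. Then use $P(g)\E_g[\min\{1,b_S\}]\le P(g)\min\{1,\E_g[b_S]\}=B_{mcS}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:receiver}}\label{app:receiver}
\begin{proof}
Suppose no sub-decoder errs. If $g\in\cR_c$, they all report a collision. Otherwise every estimate they supply is correct, and if $g\in\cR$, the sub-decoder with $g\in\cR_D$ supplies one. So the receiver does not err. The union bound gives the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:printed}}\label{app:printed}
\begin{proof}
(a) Let $L=1$, let $D$ contain only the message of user~1, and let the channel output be independent of the inputs. Give user~2 one code, and give user~1 four codes with $M$ messages each. Call the resulting coding vectors $g^1,\dots,g^4$. For $0<\epsilon<1/4$, set
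\begin{equation*}
\cR_D=\{g^1,g^2\},\quad\widehat{\cR}_D=\{g^3\},\quad\cR_{Dc}=\{g^4\},\qquad
P(g^1)=1-3\epsilon,\quad P(g^2)=P(g^3)=P(g^4)=\epsilon.
\end{equation*}
Under $g^1$ the message can only be guessed, so every sub-decoder has
\begin{equation}\label{eq:lower}
\GEP_D\ge(1-3\epsilon)(1-1/M).
\end{equation}

Only $S=\emptyset$ occurs in (\ref{eq:printed}), and $K_\emptyset(g)=2$. Each of the four terms $B_{mc\emptyset}$ is at most $M\epsilon$. The two incorrect-decoding terms with $g=g^2$ are at most $\epsilon$ each. The term with $g=g^1$ and $\tg=g^2$ vanishes, because $\ell_{g^2}<\ell_{g^1}$ almost surely. These estimates hold for either comparison and for any cap up to $1$.

The remaining term has $\tg=g=g^1$, where the two likelihoods always tie. It is $0$ with $a_\emptyset^{>}$, and at most $c$ with $a_\emptyset$ and cap $c$. So the right side of (\ref{eq:printed}) is at most $(8M+2)\epsilon$ in the first case, and at most $c+(8M+2)\epsilon$ in the second. Both are below (\ref{eq:lower}) if $M$ is large and $\epsilon$ is then taken small. For instance, take $M=4$, $\epsilon=10^{-3}$ and the printed cap $c=1/2$. The two values are $0.034$ and $0.534$, while (\ref{eq:lower}) exceeds $0.747$.

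(b) Since $W>0$,
\begin{equation*}
\E_g\left[\frac{P_{\tg}(Y|X_S)}{P_g(Y|X_D)}\right]=\E_g\int P_{\tg}(y|X_S)\,dy=1,
\end{equation*}
which gives the formula for $B_{mcS}$. Under the additional hypothesis, each $g\in\cR_D$ has a term $2B_{mc\emptyset}(\tg,g)\ge P(g)$. So the right side of (\ref{eq:printed}) is at least $\sum_{g\in\cR_D}P(g)$, which is at least the right side of (\ref{eq:main}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{LE12} J. Luo and A. Ephremides, ``A new approach to random access: Reliable communication and reliable collision detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012. arXiv:0909.0553.
\bibitem{WL10} Z. Wang and J. Luo, ``Error performance of channel coding in random access communication,'' arXiv:1010.0642, 2010.
\bibitem{Luo15} J. Luo, ``A generalized channel coding theory for distributed communication,'' \emph{IEEE Trans. Commun.}, vol.~63, no.~4, 2015. arXiv:1306.1632.
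\bibitem{THL18} Y. Tang, F. Heydaryan, and J. Luo, ``Distributed capacity of a multiple access channel,'' arXiv:1805.02558, 2018.
\bibitem{ML25} N. Mirhosseini and J. Luo, ``Unified error analysis for synchronous and asynchronous two-user random access,'' arXiv:2511.17718, 2025.
\bibitem{Mer13} N. Merhav, ``Codeword or noise? Exact random coding exponents for slotted asynchronism,'' arXiv:1308.4572, 2013.
\bibitem{WM15} N. Weinberger and N. Merhav, ``Channel detection in coded communication,'' arXiv:1509.01806, 2015.
\bibitem{PPV10} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.
\bibitem{STD14} Y. Y. Shkel, V. Y. F. Tan, and S. C. Draper, ``Unequal message protection: Asymptotic and non-asymptotic tradeoffs,'' arXiv:1405.0891, 2014.
\bibitem{Gal85} R. G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, pp.~124--142, 1985.
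\bibitem{HKE18} E. Haim, Y. Kochman, and U. Erez, ``On random-coding union bounds with and without erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~6, pp.~4294--4308, 2018.
\end{thebibliography}
\end{document}
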